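# Locality Thresholds for Distribution-Free Learning with Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership query is easiest to answer when it resembles real data. Decision trees, automata, sparse polynomials and monotone DNF formulas on $\{0,1\}^n$ are learnable under every distribution with unrestricted queries. It has been open how far from the training sample those queries must go.

We first give lower bounds. For juntas, decision trees and sparse polynomials, and every constant $\gamma>0$, learnability with queries of Hamming radius $n^{1-\gamma}$ is equivalent to learnability with no queries. This proves a conjecture of Bary-Weisberg, Daniely and Shalev-Shwartz, under the necessary hypothesis that the class is not already PAC learnable. The equivalence was known only for constant radius. Assuming that juntas are hard to learn, we then exclude every radius $o(n)$ for all four classes.

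We next show that this is tight: decision trees are learnable in polynomial time with radius $\gamma n$, for every constant $\gamma>0$.

Automata instead have a sharp threshold at $n/4$. They are learnable with radius $(1/4+\gamma)n$ and, assuming local pseudorandom generators, not with radius $(1/4-\gamma)n$.

## 1 Introduction

Several of the strongest positive results in learning theory let the learner ask for the label of any point. The points that these algorithms choose may look nothing like the data, and a human labeller may be unable to classify them (Baum and Lang, 1992). Awasthi, Feldman and Kanade (2013) therefore proposed *local* membership queries, which must lie within a prescribed distance of a random example.

Radius $0$ gives PAC learning, and radius $n$ gives unrestricted queries. For a class that is hard at one end and easy at the other, we call the radius at which polynomial-time learning becomes possible its *locality threshold*. For decision trees under arbitrary distributions, earlier work did not exclude a threshold anywhere between $\log n$ and $n$.

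### 1.1 Main Contributions

**Polynomial radii.** Bary-Weisberg, Daniely and Shalev-Shwartz (2020) showed that constant radius does not help to learn juntas, decision trees, sparse polynomials or sparse polynomial threshold functions. They conjectured that radius $n^a$ gives no efficient algorithm, for some $a>0$. We show that, for every $a<1$, such an algorithm would yield a PAC learner (Theorem 4.2).

**Sublinear radii.** Under the junta assumption stated in Section 3, no radius $o(n)$ suffices, even for monotone functions of $\log n$ variables (Theorem 4.3).

**Linear radii.** Every fixed linear radius suffices for decision trees (Theorem 5.3). Radius $(1/4+\gamma)n$ suffices for automata and for sparse polynomials over $\mathbb F_2$ (Theorem 5.1). Both results are unconditional.

**A sharp threshold.** The constant $1/4$ is optimal for automata, assuming local pseudorandom generators (Theorem 6.1). Linear radius remains necessary under log-Lipschitz distributions (Corollary 6.3).

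### 1.2 Structure

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 treats sublinear radii, Section 5 presents the algorithms, and Section 6 proves the lower bound for automata. Section 7 collects the thresholds and the remaining questions.

## 2 Literature Review

**Learning with queries.** Unrestricted membership queries give distribution-free algorithms for automata (Angluin, 1987), monotone DNF (Angluin, 1988), decision trees (Bshouty, 1995) and sparse polynomials (Schapire and Sellie, 1996). Beimel et al. (2000) unified several of these through the rank of prefix–suffix matrices, which we also use.

**Local queries.** Awasthi et al. (2013) use radius $O(\log n)$ to learn decision trees under product distributions, and sparse real polynomials under log-Lipschitz distributions. The closest work to ours is that of Bary-Weisberg et al. (2020). Besides the results above, they show that radius $n^{1-\gamma}$ does not help for automata. They also show that learning trees with radius $\log^{0.99}n$ would improve the best known PAC running times.

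**Robust learning.** The thesis of Gourdeau (2023) analyses evasion attacks through the *$\rho$-expansion* of a formula, the set of points within distance $\rho$ of a satisfying assignment. We adopt this notion, and two ideas in the thesis have parallels here.

- A randomly chosen target can change value inside a Hamming ball at places that polynomially many queries will not find (Sections 6.2 and 6.6.1 there). Our lower bounds also use such targets.
- Expansions can be controlled through the alternative between many disjoint sets of variables and a small cover (Section 5.2 there). Our tree learner uses a disjointness argument to cover the distribution by expansions of few terms.

Our locality threshold is modelled on the robustness threshold of that thesis, which does not consider the radius needed for ordinary learning.

**Coding.** Secret permutations and secret decoding positions are established ways to weaken adversarial errors (Lipton, 1994; Ostrovsky, Pandey and Sahai, 2007). Golowich and Moitra (2024) build pseudorandom codes from examples of a hidden local function. Gupta and Zhang (2023) make streaming algorithms tolerate a fraction $1/4-\gamma$ of errors. Their decoder chooses at random what to decode from each copy of a codeword and weights the results by confidence. We adapt that design in Section 6.

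## 3 Background

Logarithms are binary and $d(x,y)$ is Hamming distance. A *term* is a conjunction of literals.

### 3.1 Local Membership Queries

**Definition 3.1.** A learner *of radius* $\lambda=\lambda(n)$ is given $n,s,\varepsilon,\delta$ and examples $(x,f(x))$, where $x\sim D$ and the target $f$ has size at most $s$. It may request $f(z)$ for any $z$ within distance $\lambda$ of an example already drawn.

A class is *learnable with radius $\lambda$* if some such learner, for every target in the class and every $D$, returns with probability at least $1-\delta$ a hypothesis of error at most $\varepsilon$. The learner and the hypothesis must run in time polynomial in $n,s,1/\varepsilon,1/\delta$.

For upper bounds it is enough, by Markov's inequality, to achieve expected error $\varepsilon\delta$.

For lower bounds we fix $\delta=1/10$. The *exponent* of a learner is an integer $c\ge1$ such that the learner and its hypothesis run in time $n^c$ whenever $n\ge\max\{2,s,1/\varepsilon\}$.

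### 3.2 Concept Classes

Size is measured as follows.

- A $k$-junta, meaning a function of at most $k$ variables, has size $2^k$.
- Trees, DNF formulas and polynomials over $\mathbb F_2$ are measured by their numbers of leaves, terms and monomials.
- A sparse real polynomial or polynomial threshold function of size $s$ has at most $s$ monomials and degree at most $\log s$. This matches the classes of Bary-Weisberg et al.
- An automaton of size $s$ reads $x_1,\dots,x_n$ in order and has at most $s$ states at each position. Its transitions may depend on the position. Up to a factor $O(n)$ in size, this is a deterministic finite automaton restricted to length $n$.

A Boolean function $f$ has *rank at most $s$* if, for each $i$, the matrix $(f(uv))_{u\in\{0,1\}^i,\,v\in\{0,1\}^{n-i}}$ has rank at most $s$ over $\mathbb F_2$. Automata of size $s$ have this property, since each matrix has at most $s$ distinct rows. So do trees and $\mathbb F_2$-polynomials of size $s$, since each matrix is a sum of at most $s$ matrices of rank one.

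### 3.3 Hardness Assumptions

**Assumption J (juntas).** There is no constant $C$ such that, for every $k$, a $k$-junta on $m$ variables can be identified from uniform random examples, with probability $2/3$, in time $O_k(m^C)$.

The known algorithms take time $m^{\Omega(k)}$ (Mossel, O'Donnell and Servedio, 2004; Valiant, 2015).

**Assumption G (local pseudorandom generators; Daniely and Vardi, 2021).** For every integer $a>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\sigma:[m]\to\{0,1\}$ uniformly, and draw $m^a$ independent uniform $k$-tuples $u$ of distinct elements of $[m]$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits
$$P_\sigma(u)=P(\sigma(u_1),\dots,\sigma(u_k))$$
from independent uniform bits with advantage greater than $1/3$.

## 4 Sublinear Radii

This section shows how to run a local learner without a membership oracle. We give a general lemma and apply it first to polynomial radii, then to all sublinear ones.

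### 4.1 Hiding the Target

Let $\mu$ be a distribution on labelled points. The *blind run* of a learner on $\mu$ supplies examples from $\mu$ and answers each query with the label of the nearest example drawn so far, taking the earliest in a tie. The run is abandoned if the learner exceeds its radius or its time bound. Evaluations of the hypothesis are also cut off at the time bound.

**Lemma 4.1.** Let $f_\omega$ be a random concept such that
$$\Pr_{\omega,\,(x,b)\sim\mu}[f_\omega(x)\ne b]\le\kappa .$$
Call an answer $b$ to a query $z$ *safe* if $\Pr_\omega[f_\omega(z)\ne b]\le\kappa$. Suppose that, for every $\omega$, a local learner learns $f_\omega$ under the marginal of $\mu$ to error $\varepsilon$, in time $Q$, with probability at least $9/10$. Then, with probability at least
$$9/10-Q\kappa-\kappa/\varepsilon,$$
the blind run either gives an unsafe answer or returns $h$ with $\Pr_\mu[h(x)\ne b]\le2\varepsilon$.

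*Proof.* Draw $\omega$ independently of the blind run. Couple that run with the true run on $f_\omega$, using the same coins and example points. The two agree until the blind run supplies a label that differs from $f_\omega$.

By independence, each example label and each safe answer differs from $f_\omega$ with probability at most $\kappa$. So the probability that all answers are safe and the runs differ is at most $Q\kappa$.

The true run fails with probability at most $1/10$. By Markov's inequality, $f_\omega$ has error more than $\varepsilon$ under $\mu$ with probability at most $\kappa/\varepsilon$. Outside these three events, the conclusion follows from the triangle inequality. ∎

### 4.2 Polynomial Radii

**Theorem 4.2.** Fix $0<\gamma<1$. Each of the following classes is learnable with radius $n^{1-\gamma}$ if and only if it is PAC learnable without queries: juntas, decision trees, sparse polynomials over $\mathbb F_2$ or $\mathbb R$, and sparse polynomial threshold functions.

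We repeat each example many times and let the target consult a constant number of secretly chosen copies. A query is unlikely to alter most of them.

*Proof.* A PAC learner is a local learner. For the converse, take a local learner of exponent $c$, and put $t=\lceil2(c+1)/\gamma\rceil$ and $T=2t-1$.

Suppose we are given examples of a concept $g$ of size $s$ on $m$ variables. Let $N$ be least such that
$$n:=Nm\ \ge\ \max\{20,\ (s+1)^{T+1},\ 1/\varepsilon,\ (4m)^{2/\gamma}\}.$$
Then $n$ is polynomial in $m,s,1/\varepsilon$. View $\{0,1\}^n$ as $N$ blocks of length $m$. Let $\mu$ be the law of $((x,\dots,x),g(x))$ for a random example $x$.

Let $\omega$ consist of $T$ independent uniform block indices. The class contains a concept $f_\omega$ of size at most $n$ that equals $g(x)$ whenever at least $t$ of the chosen blocks, counted with multiplicity, equal $x$:

- For juntas, trees and $\mathbb F_2$-polynomials, take the majority of the values of $g$ on the chosen blocks. Its size is at most $s^T$, $s^T$ and $(s+1)^T$ respectively.
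- For real polynomials and threshold functions, substitute for each variable the majority of its $T$ chosen copies. This gives degree at most $T\log s$ and at most $s\cdot2^{T\log s}=s^{T+1}$ monomials.

In particular, $f_\omega$ is correct on the support of $\mu$. A query alters at most a fraction
$$n^{1-\gamma}/N=mn^{-\gamma}\le n^{-\gamma/2}/4$$
of the blocks of its nearest example. The blind answer can be wrong only if at least $t$ chosen blocks are altered. This has probability at most
$$2^T\,(n^{-\gamma/2}/4)^t\le n^{-c-1}.$$

So all answers are safe for $\kappa=n^{-c-1}$. By Lemma 4.1, with probability at least $9/10-2/n\ge4/5$, the function $x\mapsto h(x,\dots,x)$ has error at most $2\varepsilon$ against $g$. Repetition and validation on fresh examples give any desired confidence. ∎

Vardi (2026) shows that subexponential hardness of learning with errors rules out polynomial-time PAC learning of decision trees with $n$ leaves. Under that assumption, Theorem 4.2 excludes radius $n^{1-\gamma}$ for trees.

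**Comparison with Bary-Weisberg et al. (2020).** Repetition followed by majority is their construction. They consult every copy, so that the target is constant on the whole ball around each example. That requirement cannot be met at radius $\log s$: a tree with $s$ leaves has a leaf at depth at most $\log s$, and every example of the opposite label is within distance $\log s$ of it. Our target does change value inside the ball, but at points the learner is unlikely to query.

### 4.3 All Sublinear Radii

**Theorem 4.3.** Under Assumption J, monotone $\lfloor\log n\rfloor$-juntas are not learnable with any radius $\lambda=o(n)$. The same therefore holds for decision trees, sparse polynomials, monotone DNF formulas and automata.

Repetition no longer works, because a query can now alter one variable in every block. We instead fill the blocks with independent examples that share a label, and permute each block secretly. A learner that can still attack one variable in many blocks has detected structure in the examples. We turn this into an algorithm for finding a relevant variable.

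*Proof.* Take a learner of exponent $c$, run with $\varepsilon=1/20$. Fix $k$, and define $\beta$ by
$$4k\beta=2^{-8k(c+1)}.$$
Let $g$ be a non-constant $k$-junta on $m$ variables, and put $n=2m^2$. We may assume that $m$ is large in terms of $k$, since smaller cases can be solved by exhaustive search. We may then enlarge the permitted radius to $\lambda=\beta m^2/2$.

For $b\in\{0,1\}$ and $0\le i\le m$, define a distribution $U_b^i$ as follows. Draw a uniform point of $g^{-1}(b)$ and replace its first $i$ coordinates by fresh uniform bits. Rejection sampling produces such a point from at most $2^k$ uniform examples in expectation.

*The $i$-th test.* View $\{0,1\}^n$ as $m$ blocks, each with $m$ slots of two bits. Draw independent uniform permutations $\pi_1,\dots,\pi_m$ of $[m]$, which stay fixed throughout the test.

To sample from $\mu_i$, draw a uniform label $b$ and independent points $x^1,\dots,x^m\sim U_b^i$. Put $(x^j_v,1-x^j_v)$ in slot $\pi_j(v)$ of block $j$.

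Perform the blind run on $\mu_i$. The *load* of $v\in[m]$ in a query is the number of blocks $j$ in which the query differs from its nearest example at slot $\pi_j(v)$. The test accepts if either of the following happens:

- some answered query has a load greater than $\beta m$;
- the run returns a hypothesis that errs on at most a quarter of $m$ fresh draws from $\mu_i$.

Let $p_i$ be the probability of acceptance.

*Claim 1: $p_m=o(1)$.* Under $\mu_m$, the slots and the label are independent and uniformly distributed over their possible values, whatever the permutations. The run is therefore independent of the permutations.

Conditional on the run, each load is a sum of $m$ independent indicators, with mean at most $\lambda/m=\beta m/2$. By Hoeffding's inequality, some load exceeds $\beta m$ with probability at most $n^cm\,e^{-\beta^2m/2}$. The hypothesis passes with probability at most $e^{-m/8}$.

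*Claim 2: $p_0\ge9/10-o(1)$.* Fix the permutations. In each block, $g$ is computed from the relevant slots by a monotone function of at most $2k$ bits. To obtain it, write $g$ as a DNF and read each negated variable from the second bit of its slot.

Let $T$ be the largest odd integer at most $(\log n)/(2k)$, so that $T\ge(\log n)/(4k)$ for large $m$. Let $f_\omega$ be the majority of these monotone functions on $T$ independent uniform blocks. It is a monotone $\lfloor\log n\rfloor$-junta, and it is correct on the support of $\mu_0$.

If all loads of a query are at most $\beta m$, then at most a fraction $k\beta$ of the blocks have an altered relevant slot. The blind answer is then wrong with probability at most
$$2^T(k\beta)^{T/2}=(4k\beta)^{T/2}\le n^{-c-1}.$$
So, with $\kappa=n^{-c-1}$, any unsafe answer makes the test accept. A hypothesis of error at most $1/10$ passes with probability $1-o(1)$. Lemma 4.1 proves the claim.

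*Finding a relevant variable.* For large $m$ we have $p_0-p_m\ge1/2$, so $p_{i-1}-p_i\ge1/(2m)$ for some $i$. If variable $i$ is irrelevant, then $U_b^{i-1}=U_b^i$ and hence $p_{i-1}=p_i$.

Estimate every $p_i$ to within $1/(10m)$, using $O(m^2\log m)$ tests for each. With probability $1-o(1)$, the largest estimated drop is at least $3/(10m)$, while every irrelevant variable has estimated drop at most $2/(10m)$. The largest drop thus identifies a relevant variable.

*Learning $g$.* As in Mossel et al. (2004), fix that variable in both ways and recurse. Each restriction is a $(k-1)$-junta. Uniform examples for it are obtained by filtering on the fixed variable and then resampling that variable. Constant restrictions are recognised from $O(2^k\log m)$ examples.

The recursion has fewer than $2^{k+1}$ nodes. It identifies $g$ with probability $1-o(1)$ in time $O_k(m^{C})$, where $C$ depends only on $c$. This contradicts Assumption J.

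Finally, a monotone $\lfloor\log n\rfloor$-junta has size at most $n$ in each of the other classes named. ∎

## 5 Learning with Linear Radii

We now give the algorithms. Automata come first, because their learner contains a subroutine that we reuse for trees.

### 5.1 Automata and Sparse Polynomials

**Theorem 5.1.** For every $0<\gamma<1/4$, functions of rank at most $s$ are learnable with radius $(1/4+\gamma)n$ in time $(ns/(\varepsilon\delta))^{O(1/\gamma)}$. This includes automata and $\mathbb F_2$-polynomials of size $s$.

A *crossover* of $x$ and $y$ is a point $z=x_{\le i}\,y_{>i}$. Since $d(x,z)+d(z,y)=d(x,y)$, it lies within distance $d(x,y)/2$ of one of them. We show that crossovers of examples are the only queries needed. We then split the distribution into parts in which two examples are rarely much more than $n/2$ apart.

**Lemma 5.2.** Under any distribution, a function of rank at most $s$ can be learned to expected error $\eta$ in polynomial time from
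$$M_0=O\big((ns^2+\log(1/\eta))/\eta\big)$$
examples, with queries only at crossovers of those examples.

*Proof.* Let $\Sigma$ be the sample. For $x\in\Sigma$ and $0\le i\le n$, query the vector $r_i(x)\in\mathbb F_2^\Sigma$ given by
$$r_i(x)[y]=f(x_{\le i}\,y_{>i}).$$
The vector $r_0=(f(y))_{y\in\Sigma}$ does not depend on $x$, and $r_n(x)=f(x)\mathbf 1$. For $i\in[n]$ and $b\in\{0,1\}$, let
$$L_{i,b}=\operatorname{span}\{(r_{i-1}(x),r_i(x)):x\in\Sigma,\ x_i=b\}.$$
Set $h(z)=1$ if and only if there are vectors $v_0,\dots,v_n$ with
$$v_0=r_0,\qquad v_n=\mathbf 1,\qquad (v_{i-1},v_i)\in L_{i,z_i}\ \text{ for all } i.$$
This condition is a linear system, so $h$ can be evaluated in polynomial time.

We check that $h$ agrees with $f$ on each $y\in\Sigma$. If $f(y)=1$, then $v_i=r_i(y)$ is a solution. Conversely, whenever $x_i=y_i$, the entries $r_{i-1}(x)[y]$ and $r_i(x)[y]$ are values of $f$ at the same point. So every $(v,v')\in L_{i,y_i}$ satisfies $v[y]=v'[y]$. Any solution for $z=y$ therefore gives $f(y)=v_0[y]=v_n[y]=1$.

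For each $i$, the vectors $r_i(x)$ span a space $V_i$ of dimension at most $s$. If $\mathbf 1\notin V_n$, then $h$ is identically zero. Otherwise, after choosing a basis of each $V_i$, we can specify $h$ by $2n$ subspaces of $\mathbb F_2^{2s}$ and two vectors of $\mathbb F_2^s$. Thus $h$ lies in a fixed class $\mathcal H$ of size $2^{O(ns^2)}$.

As in Occam's razor (Blumer et al., 1987), the probability that some member of $\mathcal H$ with error above $\eta/2$ is consistent with $\Sigma$ is at most $|\mathcal H|e^{-\eta M_0/2}\le\eta/2$. ∎

*Proof of Theorem 5.1.* Put $\eta=\varepsilon\delta/4$, take $M_0$ from Lemma 5.2, and let
$$t=\left\lceil\frac{\ln(M_0^2/\eta^2)}{4\gamma}\right\rceil,\qquad M=\left\lceil\frac{2^tM_0}{\eta^2}\right\rceil .$$
Choose $t$ independent uniform coordinates, and partition the cube into at most $2^t$ cells according to their values. This is the bit-sampling hash of Indyk and Motwani (1998). Call two points *far* if their distance exceeds $(1/2+2\gamma)n$.

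Draw $M$ examples. If a cell receives at least $M_0$ of them, and its first $M_0$ contain no far pair, apply Lemma 5.2 to those examples and use the result on that cell. Predict $0$ on all other cells. Every query has radius at most $(1/4+\gamma)n$.

For the analysis, extend the examples to an infinite independent sequence. The first $M_0$ examples in a cell of positive mass are then independent draws from $D$ conditioned on that cell. Let $p_C$ be the mass of cell $C$, and call $C$ *heavy* if $p_C\ge\eta2^{-t}$. There are four contributions to the expected error.

1. Cells that are not heavy have total mass at most $\eta$.
2. The expected number of draws needed to put $M_0$ examples in a heavy cell is at most $2^tM_0/\eta$. The cell therefore receives too few examples with probability at most $\eta$.
3. The hypotheses of Lemma 5.2 contribute at most $\eta$.
4. Far pairs in heavy cells contribute at most $\eta$, as we now show.

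Let $b_C$ be the probability that two independent points drawn from $D$ conditioned on $C$ are far. A fixed far pair shares a cell with probability at most $(1/2-2\gamma)^t$. Averaging over the chosen coordinates,
$$\mathbb E\sum_Cp_C^2\,b_C\le(1/2-2\gamma)^t.$$
Hence
$$\mathbb E\sum_{C\text{ heavy}}p_C\,M_0^2\,b_C\ \le\ \frac{2^tM_0^2}{\eta}(1/2-2\gamma)^t\ =\ \frac{M_0^2}{\eta}(1-4\gamma)^t\ \le\ \eta .$$

The expected error is at most $4\eta=\varepsilon\delta$. The time bound follows from $2^t=(M_0/\eta)^{O(1/\gamma)}$. ∎

### 5.2 Decision Trees

**Theorem 5.3.** For every $0<\gamma<1$, decision trees of size $s$ are learnable with radius $\gamma n$ in time $\mathrm{poly}(n)\cdot(2s/(\gamma\varepsilon\delta))^{O(1/\gamma)}$.

Put $\rho=\gamma n/2$ and $\ell=\lceil2/\gamma\rceil$. A point is *near* a term if it violates at most $\rho$ of its literals, that is, if it lies in the term's $\rho$-expansion. The *hull* of some points is the term consisting of all literals that they all satisfy.

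We show that a typical point is near the hull of $\ell$ examples from its own leaf. Such a hull tells us which few coordinates of another nearby example to change in order to reach that leaf. We cannot tell which hull is the right one, so we compare the candidates in pairs.

**Lemma 5.4.** Draw $M$ examples and one further point $y$ from $D$. With probability at least $1-s\ell/(M+1)$, the point $y$ is near the hull of some $\ell$ examples that reach the same leaf as $y$.

*Proof.* Consider any $\ell+1$ points, and let $V_j$ be the set of coordinates at which the $j$-th violates the hull of the others. At such a coordinate, the other $\ell\ge2$ points agree with each other and differ from the $j$-th. The sets $V_j$ are therefore disjoint, and one has size at most $n/(\ell+1)\le\rho$. So one of the points is near the hull of the others.

Among the $M+1$ draws, call one *uncovered* if it is not near the hull of any $\ell$ other draws in its leaf. By the previous paragraph, each leaf has at most $\ell$ uncovered draws. The draws are exchangeable, so $y$ is uncovered with probability at most $s\ell/(M+1)$. ∎

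*Proof of Theorem 5.3.* Put $\eta=\varepsilon\delta/3$. The algorithm has four steps.

1. Draw $M=\lceil s\ell/\eta\rceil$ examples and list the hulls of all choices of $\ell$ of them. Let $H\le M^\ell$ be the length of the list.
2. Draw $M'=\lceil H^2/\eta\rceil$ further examples. For each ordered pair $(A,B)$ of listed hulls, including $A=B$, select one of these examples $x^{AB}$ that is near both, if there is one. Let $W_{AB}$ be the set of coordinates at which $x^{AB}$ violates $A$ or $B$. Define $g_{AB}(y)$ to be the value of $f$ at the point equal to $y$ on $W_{AB}$ and to $x^{AB}$ elsewhere.
3. Using Lemma 5.2 and fresh points from $D$, learn each $g_{AB}$ to expected error $\eta/H^2$. Call the result $h_{AB}$.
4. Return
$$h(y)=\max_A\ \min_B\ h_{AB}(y),$$
where $A$ and $B$ range over the listed hulls near $y$. Undefined values are taken to be $0$.

Each $g_{AB}$ is a restriction of $f$, so it is a tree of size at most $s$ and Lemma 5.2 applies. Since $|W_{AB}|\le2\rho=\gamma n$, any value of $g_{AB}$ can be obtained by one query within distance $\gamma n$ of $x^{AB}$. This supplies both the labels and the queries in step 3. The running time is polynomial in $n,s,M^\ell,1/\eta$.

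Let $y\sim D$. Each of the following statements fails with probability at most $\eta$.

(a) The point $y$ is near a listed hull $A^*$ that contains every literal on the path to the leaf of $y$. This follows from Lemma 5.4.

(b) The example $x^{AB}$ exists for all $A,B$ near $y$. If the points near both $A$ and $B$ have mass $p$, that pair causes failure with probability $p(1-p)^{M'}\le1/M'$. There are $H^2$ pairs.

(c) We have $h_{AB}(y)=g_{AB}(y)$ whenever these are defined. This is a union bound.

Suppose that all three hold, and let $A,B$ be near $y$ with $A^*\in\{A,B\}$. Consider a literal on the path of $y$. If its variable is in $W_{AB}$, the point defining $g_{AB}(y)$ takes that coordinate from $y$, which satisfies the literal. Otherwise it takes the coordinate from $x^{AB}$, which satisfies the literal by the definition of $W_{AB}$. That point therefore reaches the leaf of $y$, and $h_{AB}(y)=f(y)$.

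If $f(y)=1$, the choice $A=A^*$ shows that $h(y)=1$. If $f(y)=0$, the choice $B=A^*$ makes every minimum zero, so $h(y)=0$. The expected error is thus at most $3\eta=\varepsilon\delta$. ∎

## 6 The Threshold for Automata

This section shows that Theorem 5.3 does not extend to automata, and that the constant in Theorem 5.1 is the right one.

**Theorem 6.1.** Under Assumption G, for every $0<\gamma<1/4$, automata are not learnable with radius $(1/4-\gamma)n$.

We encode a tuple $u$ so that a random automaton can compute $P_\sigma(u)$ from any fixed, moderately corrupted encoding. The length of the encoding and the size of the automaton must be bounded by a power of $m$ that does not depend on $k$. This lets us choose the generator after the learner.

### 6.1 A Random Decoding Automaton

**Lemma 6.2.** For each $0<\gamma<1/4$ there is an integer $c_1$ such that the following holds for every $k$, every $P$ and all sufficiently large $m$. There is a polynomial-time map $\mathrm{Enc}:[m]^k\to\{0,1\}^n$, with $m\le n\le m^{c_1}$. For each $\sigma$ there is a random automaton $f_\omega$ of size at most $n$ such that, for all $u$ and $z$,
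$$d(z,\mathrm{Enc}(u))\le(1/4-\gamma)n\quad\Longrightarrow\quad\Pr_\omega[f_\omega(z)\ne P_\sigma(u)]\le k\exp\left(-\frac{2\gamma^2\log^2m}{9k^2}\right).$$

*Proof.* Take a prime $p\in[m,2m]$ and regard $[m]$ as a subset of $\mathbb F_p$. Set
$$q=\lceil1/\gamma\rceil,\quad t=\lceil2\gamma^{-2}\ln(2m)\rceil,\quad K=qt,\quad L=\lceil\log^2m\rceil,\quad N=m2^K.$$
We assume $m\ge q$.

*The encoding.* By Hoeffding's inequality, the words of $\{0,1\}^t$ at distance less than $(1-\gamma)t/2$ from a given word form a fraction at most $e^{-\gamma^2t/2}\le1/p$. A greedy search therefore finds, in time polynomial in $m$, a code $E:\mathbb F_p\to\{0,1\}^t$ with minimum distance at least $(1-\gamma)t/2$.

A *block* is the concatenation of the words
$$E(a_1u_1+\dots+a_ku_k),\qquad a\in[q]^k.$$
A *segment* is $N$ copies of the block, and $\mathrm{Enc}(u)$ is $L$ segments. Thus $n=LNq^kt$. For large $m$ this is at most $m^22^K\le m^{c_1}$, where $c_1$ depends only on $\gamma$.

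*Lines.* A *$j$-line* consists of the $K$ positions of a block obtained by fixing all $a_i$ with $i\ne j$. For each $j$, the $j$-lines partition the block. The contents of a $j$-line are $\Lambda(v,u_j)$ for some $v\in\mathbb F_p$, where
$$\Lambda(v,w)=\big(E(v+aw)\big)_{a\in[q]}.$$
If $w\ne w'$, the equation $v+aw=v'+aw'$ has at most one solution $a$. Therefore
$$d\big(\Lambda(v,w),\Lambda(v',w')\big)\ \ge\ (q-1)(1-\gamma)t/2\ \ge\ (1/2-\gamma)K. \tag{1}$$

*The automaton.* Independently for each segment, $\omega$ specifies a uniform direction $j\in[k]$, a uniform block, and a uniform $j$-line in that block.

The automaton has $k$ counters, initially zero. In each segment it stores the $K$ bits of the specified line. For $b\in\{0,1\}$, let $\Delta_b$ be the least distance from these bits to a word $\Lambda(v,w)$ with $v\in\mathbb F_p$, $w\in[m]$ and $\sigma(w)=b$. Put $\Delta_b=K$ if there is no such word. The automaton adds $\Delta_0-\Delta_1$ to counter $j$ and forgets the stored bits.

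At the end it outputs $P(b_1,\dots,b_k)$, where $b_j=1$ exactly when counter $j$ is positive. At each position it has at most $2^K(2KL+1)^k$ states. For large $m$ this is at most $m2^K\le n$.

*Correctness.* Fix $u$, $z$ and $j$, and let $b=\sigma(u_j)$. Suppose that a chosen $j$-line has $e$ corrupted positions. Then $\Delta_b\le e$, and (1) gives $\Delta_{1-b}\ge(1/2-\gamma)K-e$. Hence
$$\Delta_{1-b}-\Delta_b\ge(1/2-\gamma)K-2e.$$
Let $Y_i$ be the right-hand side if segment $i$ has direction $j$, and $0$ otherwise. If $\sum_iY_i>0$, then $b_j=b$.

Let $\theta_i$ be the fraction of corrupted positions in segment $i$. The $j$-lines partition the segment, so $e$ has mean $\theta_iK$ given direction $j$. The $\theta_i$ average to at most $1/4-\gamma$, and so
$$\mathbb E\sum_iY_i=\frac Kk\sum_i(1/2-\gamma-2\theta_i)\ \ge\ \frac{\gamma KL}{k}.$$
The $Y_i$ are independent and lie in $[-2K,K]$. Hoeffding's inequality gives
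$$\Pr\Big[\sum_iY_i\le0\Big]\le\exp\big(-2\gamma^2L/(9k^2)\big).$$
A union bound over $j$ completes the proof. ∎

**Comparison with Gupta and Zhang (2023).** The random directions and weighted votes follow their construction. Their general transformation multiplies space by a polylogarithmic factor, which would give an automaton of quasipolynomial size. Decoding only $k$ symbols lets us work with $O(\log m)$ bits.

### 6.2 The Reduction

*Proof of Theorem 6.1.* Suppose there is a learner of exponent $c$, and run it with $\varepsilon=1/20$. Take $c_1$ from Lemma 6.2, put $a=cc_1+1$, and take $k$ and $P$ from Assumption G.

Given $m^a$ pairs $(u,b)$, perform the blind run on the examples $(\mathrm{Enc}(u),b)$. This uses at most $n^c\le m^{a-1}$ pairs. Accept if the run returns a hypothesis that errs on at most a quarter of $m$ unused pairs.

Suppose first that $b=P_\sigma(u)$ for all pairs. Conditional on $\sigma$, the examples are independent and identically distributed. By Lemma 6.2, the hypothesis of Lemma 4.1 holds with $\kappa=m^{-\omega(1)}$, and every answer is safe. We therefore accept with probability at least $9/10-o(1)$.

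If instead the labels are uniform, we accept with probability at most $e^{-m/8}$. The procedure runs in polynomial time and has advantage greater than $1/3$ for all large $m$, contradicting Assumption G. ∎

### 6.3 Log-Lipschitz Distributions

A distribution is *$\alpha$-log-Lipschitz* if the masses of any two neighbouring points differ by a factor of at most $\alpha$. This condition allows logarithmic radius for trees of logarithmic depth (Awasthi et al., 2013). It does not do so for automata.

**Corollary 6.3.** Under Assumption G, for every $\alpha>1$ there is $\beta>0$ such that automata are not learnable with radius $\beta n$ over the family of $\alpha$-log-Lipschitz distributions.

*Proof.* Choose a dyadic rational $\nu\in[1/(1+\alpha),1/2)$. Choose an odd $r$ such that the majority of $r$ copies of a bit, each flipped independently with probability $\nu$, is wrong with probability at most $1/32$.

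Use Lemma 6.2 with $\gamma=1/8$, and write $n_0$ for the length of its encoding. Replace each bit of $\mathrm{Enc}(u)$ by $r$ consecutive noisy copies, so that $n=rn_0$. The resulting distribution is a mixture of $\alpha$-log-Lipschitz product distributions, and is therefore $\alpha$-log-Lipschitz. The new automaton takes the majority of each group and passes it to $f_\omega$. It has size at most $n$.

Except with probability $e^{-n_0/512}$, the majorities of an example are within distance $n_0/16$ of $\mathrm{Enc}(u)$. With $\beta=1/(16r)$, a query changes at most $n_0/16$ further majorities. The total is at most $n_0/8=(1/4-\gamma)n_0$.

So Lemma 4.1 again applies with $\kappa=m^{-\omega(1)}$, and an unsafe answer occurs with probability $o(1)$. The reduction of Section 6.2, with $c_1+1$ in place of $c_1$, gives the result. ∎

## 7 Summary and Open Problems

The table lists the distribution-free results. Here $\gamma>0$ is an arbitrarily small constant.

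| Class | Not learnable with radius | Assumption | Learnable with radius |
|---|---|---|---|
| Juntas and decision trees | $o(n)$ | J | $\gamma n$ |
| Automata | $(1/4-\gamma)n$ | G | $(1/4+\gamma)n$ |
| Sparse $\mathbb F_2$-polynomials | $o(n)$ | J | $(1/4+\gamma)n$ |
| Monotone DNF | $o(n)$ | J | $n$ (Angluin, 1988) |

In the first two rows the bounds determine the threshold as a fraction of $n$: it is $0$ for trees, without being attained, and $1/4$ for automata. In the last two rows they show that the threshold is linear, and the constant remains open.

The hard distributions of Corollary 6.3 require $\alpha>1$. It remains open what radius is needed to learn automata under the uniform distribution.
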